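# A Short Proof that Multi-Agent Influence Diagrams with Perfect Recall Can Be Solved Component by Component

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent influence diagram (MAID) describes a finite game by a graph over its variables. Koller and Milch showed that, when all agents have perfect recall, a Nash equilibrium can be found by starting from a fully mixed profile and solving the strongly connected components of the relevance graph one at a time. We give a short proof of this theorem from the definitions. The proof treats all of an agent's decisions in a component together, by conditioning on what the agent observes at the first of them. It needs no theorem about d-separation or requisite probability nodes, and no reduction of joint deviations to single ones. We also prove that s-reachability, the criterion behind the relevance graph, is sound, and that it is complete when every chance and decision variable has at least two values.

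## 1 Introduction

Large games often consist of parts that can be analyzed separately. The MAIDs of Koller and Milch [2001; 2003] make such parts visible. A path criterion, *s-reachability*, tells us which decision rules may matter when another rule is being chosen. Their algorithm groups the decisions into strongly connected components under this relation and solves one small game per component. Decisions not yet solved follow provisional, fully mixed rules. Their main theorem [2001, Theorem 3] says that under perfect recall the result is an equilibrium of the whole game.

The route they lay out has three layers. The first is the characterization of requisite probability nodes in Bayesian networks [Geiger et al., 1990]. The second is a soundness theorem about the optimality of one decision rule. The third uses perfect recall to pass from single rules to whole strategies, a step they identify as delicate.

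We show that the passage through single rules can be skipped. Among an agent's decisions in one component, consider the first. The agent remembers throughout the component what she observed there, so she can confine any joint deviation to one value of that observation. Given that value, her gain does not depend on the provisional rules, as we check by splitting a product into two factors. Hence a deviation that pays after those rules are replaced yields one that would have paid before.

The whole proof consists of equation (1), three short lemmas, and a chain of inequalities. Section 2 fixes notation, Section 3 splits the product, and Section 4 proves the main theorem. The soundness and completeness theorems are also proved, in Section 3 and the Appendix, but the main proof uses neither. Theorems are numbered as in [Koller and Milch, 2001].

## 2 Multi-Agent Influence Diagrams

We begin with a game in which one agent's decisions cannot be solved separately.

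**Example 1** *A host announces the stakes $K$ of a card game. Ann and Ben privately draw independent cards $X_1$ and $X_2$. Ann makes a bid $D_1$, Ben gives a reply $R$, and Ann makes a final choice $D_2$. All moves are public and nobody forgets anything. Each of the three agents has one utility node, which depends on both cards and all four moves.*

Formally, a MAID $\mathcal M$ is a finite directed acyclic graph whose nodes are *chance*, *decision* and *utility* variables with finite domains. Each decision or utility node belongs to one agent, and $\mathcal D_a$ denotes the decisions of agent $a$. We write $Pa(X)$ for the parents of $X$ and $Fa(X)=Pa(X)\cup\{X\}$ for its family. Every node counts as its own ancestor and descendant.

Each chance or utility node has a conditional probability distribution (CPD) given its parents. Utility nodes are real-valued, are determined by their parents, and have no children. CPDs may contain zeros.

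**Definition 1** *A* decision rule *for $D$ is a CPD for $D$ given $Pa(D)$. It is* fully mixed *if all its entries are positive. A* strategy *for $a$ gives a rule to each node of $\mathcal D_a$, and a* profile *gives a rule to every decision node.*

For a profile $\sigma$ and a set $B$ of decisions, $\sigma_B$ and $\sigma_{-B}$ denote the rules inside and outside $B$. The *induced MAID* $\mathcal M[\sigma_{-B}]$ turns the decisions outside $B$ into chance nodes that follow $\sigma$.

The product of all CPDs and rules is a joint distribution $P_\sigma$, with expectation $\mathbb E_\sigma$. The expected sum of $a$'s utility nodes is $EU_a(\sigma)$.

**Definition 2** *Rules $\tau$ for $B\subseteq\mathcal D_a$ are* optimal for *$\sigma$ if $EU_a(\sigma_{-B},\tau)\ge EU_a(\sigma_{-B},\pi)$ for all rules $\pi$ for $B$. A profile $\sigma$ is a* Nash equilibrium *if $\sigma_{\mathcal D_a}$ is optimal for $\sigma$ for every agent $a$.*

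We use one elementary fact about $P_\sigma$. If a set of nodes contains the parents of all its members, then its marginal distribution is the product of its own CPDs. To see this, sum out the other nodes, children before parents.

Let $D\in\mathcal D_a$. Let $\mathcal U_D$ be the set of $a$'s utility nodes that descend from $D$, and let $u_D$ be their sum. An *observation* at $D$ is an instantiation $p$ of $Pa(D)$. Then

$$
EU_a(\sigma)=c(\sigma)+\sum_{p:\,P_\sigma(p)>0}P_\sigma(p)\;\mathbb E_\sigma[u_D\mid p],\tag{1}
$$

where $c(\sigma)$ is the expected sum of $a$'s other utility nodes. Applying the fact above to the non-descendants of $D$ shows that *$c(\sigma)$ and $P_\sigma(p)$ do not depend on the rules at $D$ or its descendants.*

## 3 Strategic Relevance

We now ask which rules affect the conditional expectations in (1). Throughout this section, fix a decision $D$ and put $F=Fa(D)$.

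A *path* has distinct nodes and may follow edges in either direction. An interior node is a *collider* if both adjacent path edges point into it. A path is *active* given $F$ if every collider has a descendant in $F$ and no other interior node lies in $F$. Since $F=Fa(D)$, the first condition says that every collider is an ancestor of $D$.

**Definition 3** *A node $Y$ is* s-reachable *from $D$ if, once $Y$ is given a new parent $\widehat Y$, some path between $\widehat Y$ and a node of $\mathcal U_D$ is active given $F$.*

Let $A$ be the set of ancestors of nodes in $\{D\}\cup\mathcal U_D$. Let $H$ be the set of nodes of $A\setminus F$ that are reached by an active path starting in $\mathcal U_D$. One-node paths count, so $\mathcal U_D\subseteq H$. In Example 1, for $D=D_1$, the set $H$ consists of $X_2$, $R$, $D_2$ and Ann's utility node.

**Lemma 1** *If $Y\in A$ and $Fa(Y)$ meets $H$, then $Fa(Y)\subseteq H\cup F$ and $Y$ is s-reachable from $D$.*

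*Proof.* We first find an active path $q$ from $\mathcal U_D$ to $Y$ that stays active when extended by any edge $Y\leftarrow W$ with $W$ not on $q$.

If $Y$ is not an ancestor of $D$, it has a directed path to $\mathcal U_D$, and this path avoids $F$. Let $q$ be its reverse.

If $Y$ is an ancestor of $D$, take an active path from $\mathcal U_D$ to some $Z\in Fa(Y)\cap H$. Form $q$ by stopping at $Y$ if the path visits $Y$, and by appending $Z\to Y$ otherwise. Then $q$ is active, since $Z\notin F$. In an extension of $q$, the node $Y$ is allowed as a collider, and also as a non-collider if $Y\notin F$. If $Y\in F$, it will be a collider, because the last edge of $q$ points into it: either we appended that edge, or $Y$ was interior to the original active path and so was a collider there.

Now every $W\in Fa(Y)\cup\{\widehat Y\}$ is reached by an active path from $\mathcal U_D$: stop $q$ at $W$ if it visits $W$, and append $Y\leftarrow W$ otherwise. As $Fa(Y)\subseteq A$, both claims follow. ∎

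**Lemma 2** *Suppose profiles $\sigma$ and $\rho$ agree at $D$ and at every decision s-reachable from $D$. Then $\mathbb E_\sigma[u_D\mid p]=\mathbb E_\rho[u_D\mid p]$ for every observation $p$ that has positive probability under both.*

*Proof.* The marginal on $A$ is the product of the CPDs of the nodes in $A$. Let $f$ be the product of those CPDs that involve a variable of $H$. By Lemma 1, $f$ involves only variables of $H\cup F$, and it is the same for $\sigma$ and $\rho$. The remaining CPDs do not involve $H$. Summing out $A\setminus(H\cup F)$ therefore gives

$$
P_\sigma(h,d,p)=f(h,d,p)\,g_\sigma(d,p),\qquad P_\rho(h,d,p)=f(h,d,p)\,g_\rho(d,p)
$$

for some functions $g_\sigma,g_\rho$, where $h$ and $d$ are values of $H$ and $D$.

Given $p$, both profiles choose $d$ with the same probability. When that probability is positive, both give $h$ the conditional probability $f(h,d,p)/\sum_{h'}f(h',d,p)$. So $H$ has the same distribution given $p$ under both profiles, and $\mathcal U_D\subseteq H$. ∎

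Lemma 2 is the only result of this section that Section 4 needs. It also shows why s-reachability captures the following notion.

**Definition 4** *$D$* strategically relies on *a decision $D'$ if there are profiles $\sigma,\sigma'$ differing only at $D'$, and a rule $\delta$ for $D$ optimal for $\sigma$, such that no rule optimal for $\sigma'$ agrees with $\delta$ at all observations $p$ with $P_\sigma(p)>0$.*

**Theorem 1 (Soundness)** *A decision $D$ does not strategically rely on any decision $D'$ that is not s-reachable from it.*

*Proof.* Let $\sigma,\sigma'$ differ only at $D'$, and let $\delta$ be optimal for $\sigma$. By (1), a rule for $D$ is optimal for a profile exactly when, at each observation of positive probability, its distribution over actions maximizes the conditional expectation of $u_D$. By Lemma 2, this maximization problem is the same for $\sigma$ and $\sigma'$ at observations possible under both. Keep $\delta$ where $P_\sigma(p)>0$, and choose a maximizer for $\sigma'$ at the observations possible only under $\sigma'$. The resulting rule is optimal for $\sigma'$. ∎

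**Theorem 2 (Completeness)** *Suppose every chance and decision variable has at least two values, and the decision $D'$ is s-reachable from $D$. Then the CPDs and utility values can be chosen, keeping the graph and the chance and decision domains, so that $D$ strategically relies on $D'$.*

The proof is in the Appendix. The original statement leaves the assumption on domains implicit. Some such assumption is needed, since a decision with one value relies on nothing.

## 4 Computing Equilibria

The algorithm solves mutually dependent decisions together, after solving everything else on which they depend.

**Definition 5** *The* relevance graph *has the decisions as its nodes, with an edge from $D$ to $D'$ whenever $D'$ is s-reachable from $D$. A* solving order *is a list $C_1,\dots,C_m$ of its maximal strongly connected components such that every decision s-reachable from a node of $C_k$ lies in $C_1\cup\dots\cup C_k$.*

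A solving order exists because the components form an acyclic graph. Koller and Milch number the components in the opposite direction and traverse the list backwards.

In Example 1, the relevance graph contains the cycle $D_1\to D_2\to R\to D_1$. The last two edges arise because a move carries information about its maker's card. The solving order is $\{D_1,R,D_2\}$, $\{K\}$.

**Algorithm 1** [Koller and Milch, 2001]

> Input: a MAID $\mathcal M$ and a solving order $C_1,\dots,C_m$.
>
> 1. Choose any profile $\sigma^0$ of fully mixed rules.
> 2. For $k=1,\dots,m$, choose any Nash equilibrium $\tau$ of $\mathcal M[\sigma^{k-1}_{-C_k}]$ and set $\sigma^k=(\sigma^{k-1}_{-C_k},\tau)$.
> 3. Return $\sigma^m$.

**Definition 6** *An agent has* perfect recall *if her decisions can be totally ordered so that $Fa(D)\subseteq Pa(D')$ whenever $D$ precedes $D'$.*

When all agents have perfect recall, the equilibria requested in step 2 exist [Nash, 1950; Kuhn, 1953]. The task is to show that every choice of them works. Checking one rule at a time does not suffice, even with perfect recall.

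**Example 2** *An agent chooses a bit $D_1$, observes it, chooses a bit $D_2$, and receives $D_1D_2$. If both rules always play $0$, each is optimal given the other. Changing both raises the payoff from $0$ to $1$.*

We therefore work with a whole set of decisions at once.

**Lemma 3** *Let $D\in B\subseteq\mathcal D_a$, with $Fa(D)\subseteq Pa(D')$ for every other $D'\in B$. Let $\sigma$ and $\rho$ agree on $B$ and at every decision s-reachable from $D$, and let $\sigma$ be fully mixed at every decision where they differ. If $\sigma_B$ is optimal for $\sigma$, then it is optimal for $\rho$.*

*Proof.* Suppose that $EU_a(\rho')>EU_a(\rho)$ for some $\rho'=(\rho_{-B},\pi)$, and put $\sigma'=(\sigma_{-B},\pi)$. Every node of $B$ descends from $D$. So by (1) there is an observation $p$ at $D$ with $P_{\rho'}(p)=P_\rho(p)>0$ and $\mathbb E_{\rho'}[u_D\mid p]>\mathbb E_\rho[u_D\mid p]$.

By full mixing, every outcome possible under $\rho$ is possible under $\sigma$. Hence $P_{\sigma'}(p)=P_\sigma(p)>0$. Lemma 2 applies to the pairs $(\sigma',\rho')$ and $(\sigma,\rho)$, and gives

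$$
\mathbb E_{\sigma'}[u_D\mid p]=\mathbb E_{\rho'}[u_D\mid p]>\mathbb E_{\rho}[u_D\mid p]=\mathbb E_{\sigma}[u_D\mid p].
$$

Every decision in $B$ observes $Pa(D)$. So $a$ can deviate from $\sigma$ on $B$ by following $\pi$ when $Pa(D)=p$ and following $\sigma$ otherwise. Outcomes with $Pa(D)=p$ then get their probabilities under $\sigma'$, and all others keep their probabilities under $\sigma$. In (1), the term for $p$ increases and nothing else changes. This contradicts the optimality of $\sigma_B$ for $\sigma$. ∎

The main theorem follows by undoing an arbitrary deviation one component at a time.

**Theorem 3** *If every agent in $\mathcal M$ has perfect recall, then every run of Algorithm 1 returns a Nash equilibrium of $\mathcal M$.*

*Proof.* Fix an agent $a$ and any strategy $\pi$ for $a$. For $0\le k\le m$, let $\rho^k$ follow $\pi$ at $a$'s decisions in $C_{k+1}\cup\dots\cup C_m$, and follow $\sigma^m$ everywhere else. We claim that $EU_a(\rho^{k-1})\le EU_a(\rho^k)$ for $k\ge1$.

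These two profiles differ only on $B=\mathcal D_a\cap C_k$, so we may assume $B\ne\emptyset$. Let $D$ be the first member of $B$ in $a$'s recall order. By step 2, $\sigma^k_B$ is optimal for $\sigma^k$. The profiles $\sigma^k$ and $\rho^k$ agree on $C_1\cup\dots\cup C_k$, which contains $B$ and every decision s-reachable from $D$. Elsewhere $\sigma^k$ equals $\sigma^0$ and is fully mixed. By Lemma 3, $\rho^k_B=\sigma^k_B$ is optimal for $\rho^k$, which proves the claim. Therefore

$$
EU_a(\sigma^m_{-\mathcal D_a},\pi)=EU_a(\rho^0)\le EU_a(\rho^1)\le\dots\le EU_a(\rho^m)=EU_a(\sigma^m).\qquad∎
$$

## 5 Discussion and Future Work

The proof shows where each hypothesis enters. The solving order makes conditional gains independent of the provisional rules. Full mixing ensures that every observation possible later was already possible when the component was solved. Recall lets an agent confine a deviation to one observation. For this, an agent need only remember, within each component, her first decision there and what she observed when making it. Under that weaker assumption, any run of Algorithm 1 that finds the equilibria in step 2 still returns a Nash equilibrium.

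The model, the algorithm and all three theorems are due to Koller and Milch [2001], with proofs in their journal version [2003]. We did not have the journal text at hand, so our comparison is with the route described in the conference paper. As we recall it, the journal proof also shows that optimality survives changes to fully mixed rules that are not s-reachable, and we claim no credit for that plan. The simplification offered here is to prove this for a whole block of decisions in one step, using only the first decision's observation and reachable set, and to derive the required invariance directly from the definition of an active path.

Hammond et al. [2021; 2023] develop subgames of MAIDs and use backward induction to study subgame perfect equilibria, in the later paper under the weaker assumption of sufficient recall [Milch and Koller, 2008]. That paper also builds on the requisite-node criterion, and its existence argument works with stages that add at most one decision per agent. Lemma 3 handles any number of them, as Example 1 requires.

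Our other ingredients have well-known sources. Lemma 2 is essentially a case of the criterion of Geiger et al. [1990]. Its proof, which splits the product over an ancestral set, uses the idea behind the moralization criterion of Lauritzen et al. [1990]. For one agent and one decision at a time, Nilsson and Lauritzen [2000] optimize against uniform provisional rules, and they observe that a factor depending only on the observation merely rescales the objective. Confining a deviation to one information set and its successors is a standard device for games with perfect recall, and the final chain of inequalities is the usual backward induction argument. The Appendix borrows from Geiger and Pearl [1988] the idea of minimizing the number of colliders. They go on to prove that certain paths are disjoint, a step we avoid by using OR gates.

One natural next step is to treat infinite domains. There a single observation can have probability zero, and full mixing would have to be replaced by a condition of absolute continuity.

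## Appendix: Proof of Theorem 2

Let $F=Fa(D)$, and add the new parent $S_0=\widehat{D'}$ to $D'$. We build a game in which $D$ must respond to a hidden bit whose more likely value depends on the rule at $D'$.

**A shortest chain.** Write $X\Rightarrow Y$ if some directed path from $X$ to $Y$, possibly a single node, has no node in $F$ except perhaps $Y$. A *chain* is a sequence

$$
S_0\Rightarrow O_1\Leftarrow S_1\Rightarrow O_2\Leftarrow\cdots\Leftarrow S_r\Rightarrow O_{r+1}=U
$$

with $r\ge0$, $U\in\mathcal U_D$, $O_1,\dots,O_r\in Pa(D)$, and all $S_j\notin F$.

A chain exists. Take an active path from $S_0$ to some $U\in\mathcal U_D$. It avoids $D$, for otherwise $D$ would be a collider and one of its neighbors would be an interior non-collider in $Pa(D)$. Its first edge points away from $S_0$ and its last edge points into $U$. So its colliders and forks (nodes with both path edges pointing out), if any, alternate, beginning with a collider and ending with a fork. Let $S_i$ be the $i$th fork, and let $O_i$ be the first node of $F$ on a directed path from the $i$th collider to $D$.

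Now choose a chain with $r$ as small as possible. Then

$$
S_j\Rightarrow O_i\quad\text{only if}\quad j\in\{i-1,i\},\tag{2}
$$

since any other such relation would shorten the chain. In particular, the $S_j$ are distinct. None of them descends from $D$.

**The CPDs.** Name two values of each chance and decision variable $0$ and $1$, and read any further values as $0$. We give a CPD to every node except $D$. At decision nodes, these CPDs serve as the rules of a profile.

Let $S_0$ hold a constant bit $b_0$. For $j\ge1$, let $S_j$ draw an independent private bit $b_j$. Parents of $D$ other than $O_1,\dots,O_r$ are constantly $0$. Every other chance or decision node $X$ that does not descend from $D$ takes the OR of its parents outside $F$, together with $b_j$ if $X=S_j$. An empty OR is $0$. By induction along the graph, such a node $X$ equals the OR of the bits $b_j$ with $S_j\Rightarrow X$. By (2),

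$$
O_i=b_{i-1}\vee b_i\qquad(1\le i\le r).
$$

Fix a path witnessing $S_r\Rightarrow U$. Let $N$ be the first descendant of $D$ on it, and let $W$ be the preceding node. The path avoids $F$, so $N\ne D$, and $S_j\Rightarrow W$ implies $S_j\Rightarrow U$. By (2), $W=b_r$.

Copy the value of $D$ along a directed path to $N$. Let $N$ take the exclusive or of this value and $W$, and copy the result along the rest of the fixed path to $U$. The nodes receiving these CPDs are proper descendants of $D$, so they had no CPD before, and they are distinct by acyclicity. Make all remaining nodes other than $D$ constantly $0$. The owner of $D$ now receives $D\oplus b_r$.

Only the CPD of $D'$ reads $S_0$. Deleting $S_0$ and substituting $b_0=0$ or $b_0=1$ thus gives two profiles on the original graph that differ only at $D'$. We give them any common rule at $D$.

**The optimal action changes.** Let $p$ be the observation in which $O_1,\dots,O_r$ equal $1$ and the other parents of $D$ equal $0$. If $r=0$, then $p$ is certain and $b_r=b_0$. If $r\ge1$ and the private bits are fair, then under the profile with $b_0=x$,

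$$
P(p,\ b_r=y)=2^{-r}(T^r)_{xy},\qquad T=(x\vee y)_{x,y\in\{0,1\}}=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
$$

The matrix $T^r$ is invertible, and its column $y=1$ is positive. So $p$ has positive probability under both profiles, and the odds of $b_r=0$ given $p$ differ between them. Changing the bias of $b_r$ multiplies both odds by any common positive factor we wish. Choose the factor so that one is below $1$ and the other above $1$.

For every $r$, then, $p$ is possible under both profiles, and they make opposite values of $b_r$ strictly more likely given $p$. By (1), every optimal rule plays $1$ at $p$ with probability one under one profile, and with probability zero under the other. Hence $D$ strategically relies on $D'$. ∎
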